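# On the sample sizes needed in Johnson's "sufficientness" postulates for features-sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A "sufficientness" postulate, in the tradition of W.E. Johnson, identifies a prior by naming the statistics on which its predictions may depend. For features-sampling models, the known postulates constrain either the posterior of a latent scale, or the whole predictive law of the new features at every sample size. We determine at how many sample sizes a postulate must be imposed. For Scaled Process (SP) priors one is enough: the predictive law of the number of new features, at a single sample size and on samples with only one or two prescribed frequencies, characterizes the Beta and the stable SPs. A third postulate, involving the total count, characterizes a further family. For arbitrary priors there is a sharp threshold. The probability of discovering a new feature, constrained at the sample sizes in a set $S$, characterizes the Poisson priors, and the mixed Poisson and mixed binomial priors, if and only if $\sum_{n\in S}1/n=\infty$.

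## 1 Introduction

By de Finetti's theorem, the terms of an exchangeable sequence $(Z_j)_{j\ge1}$ are independent and identically distributed (i.i.d.) given a random parameter, whose law is the prior. The prior is determined by the predictive distributions, that is, by the laws of $Z_{n+1}$ given $\mathbf Z_n=(Z_1,\dots,Z_n)$. One may therefore try to select it by deciding which aspects of the sample are relevant for prediction.

Johnson (1932) characterized the symmetric Dirichlet prior in this way. For species-sampling models, such "sufficientness" postulates single out the Dirichlet process (Regazzini, 1978; Lo, 1991), the Pitman–Yor process (Zabell, 2005) and the Gibbs-type priors (De Blasi et al., 2015; Bacallado et al., 2017). The central quantity in these results is the probability that the next observation belongs to a new species.

In features-sampling models each individual displays a finite set of features. Let $K_n$ be the number of distinct features in $\mathbf Z_n$, and let $Y_{n+1}$ be the number of new features in $Z_{n+1}$. Camerlenghi and Favaro (2021) studied the Scaled Process (SP) priors of James et al. (2015), which are built from a Lévy density $\lambda$ and a latent scale $\Psi$. Under regularity assumptions, they proved that the posterior of $\Psi$ depends only on $n$ exactly when $\lambda(x)=C/x$. It depends only on $(n,K_n)$ exactly when $\lambda$ is stable, a result due to Camerlenghi et al. (2024). Both papers interpret these theorems as statements about $Y_{n+1}$. That step needs an argument, because $Y_{n+1}$ depends on $\Psi$ through a function that need not be injective.

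Camerlenghi and Favaro left the case of general priors open. The strongest result we know is Theorem 4 of Beraha et al. (2025), which assumes $\sigma$-finite factorial moment measures. It states that the predictive law of the point process of new features depends only on $n$ exactly for Poisson priors, and only on $(n,K_n)$ exactly for mixed Poisson and mixed binomial priors. There the postulate is imposed at all sample sizes. The second class contains the product-form models of Battiston et al. (2018).

In this paper we strengthen both sets of results.

1. For SPs, Theorem 3.1 replaces the latent $\Psi$ by the observable $Y_{n+1}$ and drops all continuity assumptions. It uses a single sample size, and only samples whose frequencies take one or two prescribed values. It also solves a third postulate, in which prediction may use the total count as well as $K_n$.
2. For arbitrary priors, Theorem 4.1 uses only the probability that $Y_{n+1}\ge1$, and only for $n$ in a set $S$ with $\sum_{n\in S}1/n=\infty$. No moment assumption is needed. Theorem 4.2 shows that the conclusion fails for every other set $S$. Theorem 4.3 treats the dependent labels allowed by Beraha et al. (2025).

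Section 2 introduces the models and their predictive distributions. Section 3 deals with SPs and Section 4 with general priors. Section 5 discusses what remains open.

## 2 Features-sampling models

Write $\mathbb N=\{1,2,\dots\}$, and let $\mathbb W$ be a Polish space of labels. A *features-sampling prior* is the law of a random measure
$$\tilde\mu=\sum_{i=1}^N p_i\delta_{w_i},\qquad N\in\{0,1,\dots,\infty\},\quad p_i\in(0,1),\quad \sum_i p_i<\infty\ \text{ a.s.}$$
Except in Theorem 4.3, the labels $w_i$ are i.i.d. from a non-atomic law and independent of the weights. The prior is then described by the point process $\Pi=\sum_i\delta_{p_i}$.

Given $\tilde\mu$, individual $j$ displays feature $w_i$ with probability $p_i$, independently over all $i$ and $j$. The observation $Z_j$ is the counting measure of the features it displays. A sample $\mathbf Z_n$ has $K_n=k$ distinct features, with frequencies $\mathbf m=(m_1,\dots,m_k)\in\{1,\dots,n\}^k$ and total count $T_n=m_1+\dots+m_k$.

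### 2.1 General priors

For $k\ge0$ and $z\ge1$, define a symmetric measure $J_{z,k}$ on $(0,1)^k$ by
$$J_{z,k}(H)=\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}H(p_{i_1},\dots,p_{i_k})\,R_{i_1,\dots,i_k}^{\,z},\qquad R_{i_1,\dots,i_k}=\prod_{i\notin\{i_1,\dots,i_k\}}(1-p_i).\tag{1}$$
The products $R$ are almost surely positive, so $J_{z,k}\ne0$ exactly when $\mathbb P(N\ge k)>0$. In that case every $\mathbf m\in\mathbb N^k$ is called *admissible*. Put
$$e_k(\mathbf s)=s_1\cdots s_k,\qquad q_{z,\mathbf m}(\mathbf s)=\prod_{l=1}^ks_l^{m_l}(1-s_l)^{z-m_l},\qquad \omega_z(s)=s(1-s)^z .$$
Let $\Pi_n$ be the point process of the weights of the features seen in $\mathbf Z_n$. The following lemma is an elementary form of the Palm formulas in Beraha et al. (2025, Section 3).

**Lemma 2.1.** *For every measurable $\Phi\ge0$,*
$$\mathbb E[\Phi(\Pi_n);K_n=k]=\frac1{k!}\int\Phi\Big(\sum_l\delta_{s_l}\Big)\prod_l\{1-(1-s_l)^n\}\,J_{n,k}(d\mathbf s).\tag{2}$$
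*If $\mathbf Z_n$ has frequencies $\mathbf m$, then*
$$\mathbb P(Y_{n+1}=y\mid\mathbf Z_n)=\frac{J_{n+1,k+y}(q_{n,\mathbf m}\otimes\omega_n^{\otimes y})}{y!\,J_{n,k}(q_{n,\mathbf m})}.\tag{3}$$

*Proof.* For (2), condition on $\tilde\mu$ and sum over the possible sets of observed features.

For (3), fix subsets $I_1,\dots,I_k$ of $\{1,\dots,n\}$ with $|I_l|=m_l$. Let $\xi$ count the tuples of distinct indices $(i_1,\dots,i_k)$ such that feature $i_l$ is displayed by exactly the individuals in $I_l$, and no other feature appears in $\mathbf Z_n$. Then $\xi$ is a constant multiple of the indicator that the sample has the pattern $I_1,\dots,I_k$, up to order. Conditioning on $\tilde\mu$ gives
$$\mathbb E\xi=J_{n,k}(q_{n,\mathbf m}),\qquad \mathbb E[\xi;Y_{n+1}=y]=J_{n+1,k+y}(q_{n,\mathbf m}\otimes\omega_n^{\otimes y})/y!.$$
The labels are independent of the pattern and of $Y_{n+1}$, so (3) follows. $\square$

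Let $\rho$ be a measure on $(0,1)$ with $\int s\,\rho(ds)<\infty$, and set
$$\psi(z)=\int\{1-(1-s)^z\}\rho(ds),\qquad M=\rho((0,1)).$$
The prior is *mixed Poisson* if, given a random variable $\gamma\ge0$, the process $\Pi$ is Poisson with intensity $\gamma\rho$. It is *Poisson* if $\gamma$ is constant; these are the homogeneous completely random measure priors (James, 2017). It is *mixed binomial* if $0<M<\infty$, $N<\infty$ and, given $N$, the weights are i.i.d. from $\rho/M$.

By Mecke's formula in the first case, and directly in the second, $J_{n,k}=V_k(n)\rho^{\otimes k}$ with
$$V_k(n)=\mathbb E\big[\gamma^ke^{-\gamma\psi(n)}\big]\qquad\text{or}\qquad V_k(n)=\mathbb E\Big[\frac{N!}{(N-k)!}\,\frac{(M-\psi(n))^{N-k}}{M^N};\,N\ge k\Big].\tag{4}$$
By (3), the predictive law of $Y_{n+1}$ then depends only on $(n,K_n)$. For Poisson priors it depends only on $n$.

### 2.2 SP priors

Let $r\in(0,\infty]$, with the convention $1/\infty=0$. Let $\lambda\ge0$ be a measurable function on $(0,r)$ such that
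$$0<\int_0^ax\lambda(x)\,dx<\infty\qquad\text{for all }a\in(0,r).\tag{5}$$
Let $\Psi$ take values in $(0,r)$, with a density $f$ that is positive almost everywhere. The prior is an *SP prior* if, given $\Psi=a$, the process $\Pi$ is Poisson with intensity $a\lambda(as)\,ds$ on $(0,1)$. For a Lévy density $\lambda$, this is the law obtained by dividing the jumps of a subordinator by the largest one, removing that jump, and changing its law to $f$ (James et al., 2015, Section 1.3).

For $1\le j\le n$, define the positive and finite functions
$$g_{n,j}(a)=\int_0^1s^j(1-s)^{n-j}a\lambda(as)\,ds,\qquad \Lambda_n(a)=\sum_{j=1}^n\binom nj g_{n,j}(a).$$
For each nonempty set of individuals, count the features displayed by exactly that set. Given $\Psi$, these counts are independent Poisson variables. This yields the known formulas (Camerlenghi et al., 2024, Proposition 2)
$$\mathbb P(\Psi\in da\mid\mathbf Z_n)\propto e^{-\Lambda_n(a)}\prod_{l=1}^kg_{n,m_l}(a)\,\mathbb P(\Psi\in da),\qquad Y_{n+1}\mid\mathbf Z_n,\Psi\sim\mathrm{Poisson}\big(g_{n+1,1}(\Psi)\big).\tag{6}$$
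They hold for any law of $\Psi$, including the two-point law used in Theorem 4.2.

## 3 Predictive characterizations for SPs

Fix one sample size $n$. Each row of the following table specifies a statistic, a set $E\subseteq\{1,\dots,n\}$ of frequencies, and a family of functions. The parameters range over $C>0$, $\sigma<1$, $b\ge-1/r$ and $\beta>0$.

| Case | Statistic | $E$ | $\lambda(x)$ |
|---|---|---|---|
| I ($n\ge1$) | constant | any one frequency | $Cx^{-1}$ |
| II ($n\ge2$) | $K_n$ | any two frequencies | $Cx^{-1-\sigma}$ |
| III ($n\ge3$) | $(K_n,T_n)$ | any three consecutive frequencies | $Cx^{-1-\sigma}(1+bx)^{\sigma-1-n}$ or $Cx^{-n-2}e^{-\beta/x}$ |

**Theorem 3.1.** *Consider an SP prior, a single sample size $n$, one of the three cases, and a set $E$ as in that case. The following are equivalent.*

- *(a) The posterior law of $\Psi$ depends on $\mathbf Z_n$ only through the statistic.*
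- *(b) The predictive law of $Y_{n+1}$ depends on $\mathbf Z_n$ only through the statistic.*
- *(c) Statement (b) holds among the samples with $\mathbf m\in\bigcup_{k\ge0}E^k$.*
- *(d) Almost everywhere on $(0,r)$, $\lambda$ has the form given in the table.*

The proof uses two lemmas. The first turns (c) into the independence of two functions of $\Psi$. The second shows that one of them must then be constant.

**Lemma 3.1.** *Let $X$, $\Theta$, $U$, $V$ be real random variables with $0\le\Theta\le1$, $U,V>0$ and $\mathbb Ee^{U+V}<\infty$. Suppose that, for every Borel set $A$ and all integers $l\ge0$ and $k,k'\ge l$,*
$$\mathbb E[1_A(X)\Theta^lU^kV^{k'}]\;\mathbb E[U^kV^{k'}]=\mathbb E[1_A(X)U^kV^{k'}]\;\mathbb E[\Theta^lU^kV^{k'}].\tag{7}$$
*Then $X$ and $\Theta$ are independent.*

*Proof.* Fix $A$, $l$ and $k'\ge l$. Each expectation in (7) is the $k$th moment of a finite measure on $(0,\infty)$. It is $O(k!)$, since $U^kV^{k'}\le k!\,k'!\,e^{U+V}$. The two sides of (7) are therefore the $k$th moments of two multiplicative convolutions $\nu_1,\nu_2$ on $(0,\infty)$, and they are $O(k!^2)$.

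The measures $x^l\nu_1(dx)$ and $x^l\nu_2(dx)$ thus have the same moments $a_k$, $k\ge0$, and $a_k^{1/(2k)}=O(k)$. By Carleman's criterion, a measure on $[0,\infty)$ is determined by its moments when $\sum_ka_k^{-1/(2k)}=\infty$ (Shohat and Tamarkin, 1943). Neither $\nu_1$ nor $\nu_2$ charges $0$, so $\nu_1=\nu_2$. Comparing total masses gives (7) for $k=0$ and all $k'\ge l$.

The same argument in the variable $k'$ gives (7) for $k=k'=0$. That is, $\mathbb E[1_A(X)\Theta^l]=\mathbb P(X\in A)\,\mathbb E\Theta^l$ for all $A$ and $l$. Since $\Theta$ is bounded, this is independence. $\square$

**Lemma 3.2.** *Let $\Psi$ have an almost everywhere positive density on $(0,r)$. Let $F$ be continuously differentiable and $G$ locally absolutely continuous on $(0,r)$. If $F(\Psi)$ and $G(\Psi)$ are independent, then $F$ or $G$ is constant.*

*Proof.* Suppose $F$ is not constant. Then $F'\neq0$ on some interval, so the law of $F(\Psi)$ has a nonzero absolutely continuous part. By Sard's theorem the critical values of $F$ form a Lebesgue-null set. Hence $F(\Psi)$ is a non-critical value with positive probability.

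The $\sigma$-compact set $\{(F(a),G(a)):0<a<r\}$ has mass one under the product of the laws of $F(\Psi)$ and $G(\Psi)$. By Fubini's theorem, there is a non-critical value $y$ such that $G(\Psi)\in G(F^{-1}\{y\})$ almost surely. The set $F^{-1}\{y\}$ consists of isolated points, so it is countable.

Thus $G$ maps a subset of $(0,r)$ of full Lebesgue measure into a countable set. By absolute continuity, it maps the complementary null set to a null set. The interval $G((0,r))$ is therefore null, and $G$ is constant. $\square$

*Proof of Theorem 3.1.* For $u>1/r$ put
$$h_{n,j}(u)=u^{-j}g_{n,j}(1/u)=\int_0^{1/u}x^j(1-ux)^{n-j}\lambda(x)\,dx .$$
Tonelli's theorem and a change of variable give
$$h_{n,j}(u)=(n-j)\int_u^\infty h_{n,j+1}(v)\,dv\quad(j<n),\qquad h_{n,n}(u)=\int_u^\infty v^{-n-2}\lambda(1/v)\,dv.\tag{8}$$
So each $h_{n,j}$ is positive, is locally absolutely continuous and vanishes at infinity. It is continuously differentiable when $j<n$. Differentiating (8) gives, for almost every $u$,
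$$\lambda(1/u)=\frac{(-1)^{n-j+1}}{(n-j)!}\,u^{n+2}\,h_{n,j}^{(n-j+1)}(u).\tag{9}$$
This is the inversion formula for multiply monotone functions (Williamson, 1956). From (8) and (9) we obtain, for each $j\le n$,
$$\begin{aligned}h_{n,j}(u)\propto(u+b)^{\sigma-j}&\iff\lambda(x)\propto x^{-1-\sigma}(1+bx)^{\sigma-1-n}\ \text{ a.e.},\\ h_{n,j}(u)\propto e^{-\beta u}&\iff\lambda(x)\propto x^{-n-2}e^{-\beta/x}\ \text{ a.e.}\end{aligned}\tag{10}$$
In the first line, the forward implication applies to any $\sigma<j$, and (5) then forces $\sigma<1$.

*(d) ⇒ (a) ⇒ (b) ⇒ (c).* By (10), there are constants $c_j$ such that
$$g_{n,j}(a)=c_j(b+1/a)^\sigma(1+ab)^{-j}\qquad\text{or}\qquad g_{n,j}(a)=c_je^{-\beta/a}a^{-j}.$$
Hence the posterior (6) depends only on $(K_n,T_n)$. It depends only on $K_n$ if $b=0$, and it does not depend on the sample if $b=\sigma=0$. The other two implications are immediate from (6).

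*(c) ⇒ (d).* Let $Q$ be the law of $\Psi$ given $K_n=0$. Its density is proportional to $e^{-\Lambda_n}f$, so it is positive almost everywhere. Write $g_j=g_{n,j}(\Psi)$ and $X=g_{n+1,1}(\Psi)$. Since $\sum_jg_{n,j}\le\Lambda_n$, we have $\mathbb E_Q\exp(\sum_jg_j)<\infty$.

A mixed Poisson law determines its mixing law, through its generating function. So (c) says that, for every Borel set $A$, the ratio
$$\frac{\mathbb E_Q[1_A(X)\prod_lg_{m_l}]}{\mathbb E_Q[\prod_lg_{m_l}]},\qquad \mathbf m\in\bigcup_{k\ge0}E^k,\tag{11}$$
depends on $\mathbf m$ only through the statistic. In each case we find a variable that is independent of $X$ under $Q$.

- *Case I, $E=\{i\}$.* Here $\mathbb E_Q[1_A(X)g_i^k]=Q(X\in A)\,\mathbb E_Qg_i^k$ for all $k\geq 0$. As $g_i$ has an exponential moment, it is independent of $X$.
- *Case II, $E=\{i,j\}$ with $i<j$.* Take $U=g_i+g_j$, $V=1$ and $\Theta=g_i/U$. For $l\le k$, the variable $\Theta^lU^k$ is a linear combination of monomials $g_i^tg_j^{k-t}$. All these monomials give the same ratio (11). So (7) holds, and $\Theta$ is independent of $X$.
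- *Case III, $E=\{i,i+1,i+2\}$.* Take $U=g_i$, $V=g_{i+2}$ and $\Theta=g_{i+1}^2/(g_ig_{i+2})$. The Cauchy–Schwarz inequality gives $\Theta\le1$. The monomial $\Theta^lU^kV^{k'}=g_i^{k-l}g_{i+1}^{2l}g_{i+2}^{k'-l}$ corresponds to $K_n=k+k'$ and $T_n=ik+(i+2)k'$, for every $l\le\min(k,k')$. So (7) holds, and $\Theta$ is independent of $X$.

Now apply Lemma 3.2 under $Q$, with $F=g_{n+1,1}$. If $F$ is constant, then $h_{n+1,1}(u)\propto1/u$. By (10), used with $n+1$ in place of $n$, we get $\lambda(x)=C/x$, which belongs to all three families. Otherwise the function of $\Psi$ found above is constant on $(0,r)$. Write $h=h_{n,i}$.

In Case I this means $h(u)\propto u^{-i}$, and (10) gives $\lambda(x)=C/x$.

In Case II the ratio $g_{n,j}/g_{n,i}$ is constant. With $d=j-i$, (8) turns this into the Euler equation $(-u)^dh^{(d)}=ch$, where $c>0$. Hence
$$h(e^t)=\sum_\alpha P_\alpha(t)e^{-\alpha t},$$
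where the $P_\alpha$ are polynomials and $\alpha$ runs over the complex roots of $\alpha(\alpha+1)\cdots(\alpha+d-1)=c$. There is exactly one positive root $\alpha_0$. Every other root has real part less than $\alpha_0$, for otherwise $|\alpha+l|>\alpha_0+l$ for all $l\ge0$.

Suppose that $P_\alpha\ne0$ for some $\alpha\ne\alpha_0$. Let $\delta<\alpha_0$ be the least real part of a root with $P_\alpha\ne0$. As $t\to\infty$,
$$h(e^t)=t^le^{-\delta t}\{P(t)+o(1)\}$$
for some integer $l\ge0$ and some nonzero real function $P$ that is a finite linear combination of imaginary exponentials. Since $h$ vanishes at infinity and $P$ does not, $\delta>0$. Then $\delta$ is not a root, so $P$ has mean value zero. A nonzero real almost periodic function with mean zero has a negative lower limit, which contradicts $h>0$. Therefore $h(u)\propto u^{-\alpha_0}$, and (10) with $b=0$ gives (d).

In Case III, (8) gives $hh''=c(h')^2$ with $h'<0$. Hence $(h/h')'=1-c$, and $-h/h'$ is a positive affine function on $(1/r,\infty)$. It equals either $1/\beta$ with $\beta>0$, or $(u+b)/\alpha$ with $\alpha>0$ and $b\ge-1/r$. Accordingly $h(u)\propto e^{-\beta u}$ or $h(u)\propto(u+b)^{-\alpha}$, and (10) gives (d). $\square$

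**Remark 3.1.** If $r=\infty$ and $\lambda$ is required to be integrable at infinity, Case I is empty and Case II reduces to $\sigma\in(0,1)$. Theorems 4.1 and 4.2 of Camerlenghi and Favaro (2021) are the equivalence of (a) and (d) in Cases I and II, for continuous and for continuously differentiable $\lambda$ and $f$, respectively. Condition (c) adds that an SP prior whose $\lambda$ is not a power distinguishes every pair of frequencies, at every sample size, when it predicts $Y_{n+1}$.

Unlike the first two families, the third changes with $n$.

**Corollary 3.1.** *If, under an SP prior, the predictive law of $Y_{n+1}$ depends only on $(K_n,T_n)$ at two different sample sizes $n,n'\ge3$, then $\lambda(x)=Cx^{-1-\sigma}$ almost everywhere.*

*Proof.* By Theorem 3.1, $\lambda$ belongs to the third family for both $n$ and $n'$. The behaviour at $0$ separates the two forms in that family. The exponential form determines $n$, so it is excluded. For the other form, the behaviour at $0$ determines $C$ and $\sigma$, so $(1+bx)^{n+1-\sigma}=(1+b'x)^{n'+1-\sigma}$. Expanding logarithms gives $(n+1-\sigma)b^l=(n'+1-\sigma)b'^{\,l}$ for $l=1,2$. Since $n\ne n'$, this forces $b=b'=0$. $\square$

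## 4 Predictive characterizations for general features-sampling models

We now allow any prior of Section 2, and we constrain only the *discovery probability*
$$D_n(\mathbf m)=\mathbb P(Y_{n+1}\ge1\mid\mathbf Z_n)=1-\frac{J_{n+1,k}(q_{n,\mathbf m})}{J_{n,k}(q_{n,\mathbf m})}.\tag{12}$$
It is defined for every admissible $\mathbf m$ and every $n\in\mathbb N$ with $n\ge\max_lm_l$. Call a set $S\subseteq\mathbb N$ *thick* if $\sum_{n\in S}1/n=\infty$, and *thin* otherwise. For example, the primes are thick and the squares are thin.

We use the uniqueness theorem that underlies the classical proof of the Müntz–Szász theorem. It is Blaschke's condition, transferred from the disc to a half-plane (Rudin, 1987, Theorems 15.23 and 15.26).

**(U)** *A bounded continuous function on $\{\operatorname{Re}z\ge z_0\}$ that is holomorphic in the interior and vanishes on a thick set is identically zero.*

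**Theorem 4.1.** *For any features-sampling prior, the following are equivalent.*

- *(a) For every two admissible vectors $\mathbf m,\mathbf m'$ of the same length, the set $\{n:D_n(\mathbf m)=D_n(\mathbf m')\}$ is thick.*
- *(b) For every $n$, the predictive law of $Y_{n+1}$ depends on the sample only through $K_n$.*
- *(c) The prior is mixed Poisson or mixed binomial.*

*Moreover, the set in (a) is thick for every two admissible vectors, of equal length or not, if and only if the prior is Poisson.*

In particular, it suffices that $D_n$ be a function of $K_n$, or a constant, for all $n$ in one thick set.

*Proof.* That (c) implies (b), and that $D_n$ is constant for Poisson priors, was noted after (4). Clearly (b) implies (a). Assume (a). We may suppose $\mathbb P(N\ge1)>0$, since the zero prior is Poisson.

By (2), $J_{1,k}(e_k)=k!\,\mathbb P(K_1=k)\le k!$. Also $|R^z|\le R$ when $\operatorname{Re}z\ge1$. So whenever $H/e_k$ is bounded, (1) defines a function $z\mapsto J_{z,k}(H)$ that is bounded and continuous on $\{\operatorname{Re}z\ge1\}$ and holomorphic in the interior. Put $V_k(z)=J_{z,k}(e_k)$.

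*Step 1: passage to all sample sizes.* Let $\mathbf m,\mathbf m'$ have lengths $k,k'$, and let $z_0$ be the largest of $1$ and their entries. For $\operatorname{Re}z\ge z_0$ we have $|q_{z,\mathbf m}|\le e_k$ and $|q_{z,\mathbf m'}|\le e_{k'}$. Hence
$$J_{z+1,k}(q_{z,\mathbf m})\,J_{z,k'}(q_{z,\mathbf m'})-J_{z+1,k'}(q_{z,\mathbf m'})\,J_{z,k}(q_{z,\mathbf m})$$
is bounded and continuous on that half-plane, and holomorphic in its interior. By (12) and (U), if $D_n(\mathbf m)=D_n(\mathbf m')$ on a thick set, then equality holds for all $n\ge z_0$. Thus $D_n$ is a function of $K_n$ for every $n$.

*Step 2: separation of variables.* Fix $k$ with $\mathbb P(N\ge k)>0$. The functions $q_{n,\mathbf m}$, $\mathbf m\in\{1,\dots,n\}^k$, span the polynomials that are divisible by $e_k$ and have degree at most $n$ in each variable. By Step 1, every such polynomial $H$ satisfies
$$J_{n+1,k}(H)=c_{n,k}J_{n,k}(H),\tag{13}$$
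with $c_{n,k}$ independent of $H$. The choice $H=e_k$ shows that $c_{n,k}=V_k(n+1)/V_k(n)$.

So, for a fixed polynomial $H$ divisible by $e_k$, the ratio $J_{n,k}(H)/V_k(n)$ equals a constant $c_H$ for all large $n$. By (U), $J_{z,k}(H)=c_HV_k(z)$ for all $z\ge1$. Finite measures on the cube are determined by their moments, and therefore
$$J_{z,k}=V_k(z)\rho_k\quad(z\ge1),\qquad\text{where }\rho_k=J_{1,k}/V_k(1).\tag{14}$$
Note that $e_k\rho_k$ is a symmetric probability measure.

*Step 3: product form.* Let $\tau_z(s)=-(1-s)^z\log(1-s)$, so that $0<\tau_z(s)\le s$ for $z\ge1$. For $z>1$ and $0\le H\le e_k$ we may differentiate (1) under the expectation, because $R^z|\log R|\le R/(z-1)$. Since $-\log R$ is the sum of $-\log(1-p_i)$ over the unselected indices,
$$-\frac{d}{dz}J_{z,k}(H)=J_{z,k+1}(H\otimes\tau_z).\tag{15}$$
Suppose $\mathbb P(N\ge k+1)>0$. Insert (14) in (15) and compare with the case $H=e_k$. This gives
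$$\rho_{k+1}(H\otimes\tau_z)=\rho_k(H)\,\rho_{k+1}(e_k\otimes\tau_z).$$
Take $z=2,3,\dots$, and note that $\tau_z(s)=\tau_2(s)(1-s)^{z-2}$ with $\tau_2>0$. By uniqueness of moments, $\tau_z$ may be replaced by any nonnegative measurable function.

Hence, under $e_{k+1}\rho_{k+1}$, the first $k$ coordinates have law $e_k\rho_k$ and are independent of the last one. Symmetry and induction give $\rho_k=\rho^{\otimes k}$, where $\rho=\rho_1$ and $\int s\,\rho(ds)=1$. Thus
$$J_{z,k}=V_k(z)\rho^{\otimes k}\qquad(z\ge1,\ k\ge0),\tag{16}$$
both sides being zero when $\mathbb P(N\ge k)=0$.

*Step 4: identification of the prior.* We follow the classical route to mixed Poisson and binomial processes through completely monotone functions (see Kallenberg, 2017, Chapter 3). Define $\psi$ and $M$ from $\rho$ as in Section 2. Then $\psi'(z)=\rho(\tau_z)>0$, and $\psi$ is a diffeomorphism from $(1,\infty)$ onto $(1,M)$.

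Equations (15) and (16) give $V_k'=-\psi'V_{k+1}$. So the functions $F_k=V_k\circ\psi^{-1}$ satisfy $F_k=(-1)^kF_0^{(k)}\ge0$ on $(1,M)$. Also, by (2),
$$\sum_{k\ge0}F_k(\psi(2))\frac{\psi(2)^k}{k!}=\sum_{k\ge0}\mathbb P(K_2=k)=1.\tag{17}$$
We apply two theorems of Bernstein (Widder, 1941, Chapter IV).

- If $M=\infty$, then $F_0$ is completely monotone on a half-line, so $F_0(x)=\int e^{-\gamma x}\kappa(d\gamma)$ for a measure $\kappa$ on $[0,\infty)$. By (17), $\kappa$ has mass one. So $V_k(n)$ has the first form in (4) for all $n\ge2$.
- If $M<\infty$, then $y\mapsto F_0(M-y)$ is absolutely monotone on $(0,M-1)$, so $F_0(x)=\sum_{l\ge0}c_l(M-x)^l$ with $c_l\ge0$. By (17), $\sum_lc_lM^l=1$. So $V_k(n)$ has the second form in (4) for all $n\ge2$, with probabilities $c_lM^l$ for the number of features.

By (2) and (16), each $\Pi_n$ with $n\geq 2$ has the same law as under the corresponding mixed Poisson or mixed binomial prior. Every feature is eventually observed, so $\Pi_n\uparrow\Pi$. This proves (c).

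*Step 5: the Poisson case.* If the sets in (a) are thick for all pairs, Step 1 gives $c_{n,1}=c_{n,0}$ for all $n$. Hence $V_1(n)=\gamma V_0(n)$ for a constant $\gamma$, and $V_1=\gamma V_0$ by (U). Thus $F_0'=-\gamma F_0$. The first representation in Step 4 then holds, whatever the value of $M$, with $\kappa$ concentrated at $\gamma$. The prior is Poisson. $\square$

Thickness cannot be weakened, even if the postulate is imposed on the whole law of $Y_{n+1}$.

**Theorem 4.2.** *For every thin set $S$ there is a features-sampling prior with the following properties.*

- *For $n\in S$, $Y_{n+1}$ is Poisson distributed and independent of $\mathbf Z_n$.*
- *For $n\notin S$, $D_n$ is not constant. If also $n\ge2$, it is not a function of $K_n$.*

*Proof.* As in the necessity part of the Müntz–Szász theorem, we start from a Blaschke product. Set
$$B(z)=\prod_{n\in S}\frac{n+1-z}{n+1+z},\qquad L(z)=\frac{B(z)}{(1+z)^3}.$$
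Since $S$ is thin, $B$ is holomorphic on $\{\operatorname{Re}z>-2\}$, and its zeros are exactly the points $n+1$ with $n\in S$. Moreover $|B|\le1$ on $\{\operatorname{Re}z\ge0\}$, $B(1)>0$ and $0\le B(2)\le B(1)$.

The function
$$\theta(x)=\frac1{2\pi}\int_{\mathbb R}L(\mathrm it)e^{\mathrm itx}\,dt$$
is real, bounded and Lipschitz. Closing the contour in the right half-plane shows that $\theta(x)=0$ for $x\le0$. It also shows that, for $z>0$,
$$\int_0^\infty e^{-zx}\theta(x)\,dx=\frac1{2\pi}\int_{\mathbb R}\frac{L(\mathrm it)}{z-\mathrm it}\,dt=L(z).$$
Put $\eta(s)=\theta(-\log(1-s))$. Then $|\eta(s)|\le Cs$ on $(0,1)$ for some $C>0$, and $\int_0^1(1-s)^n\eta(s)\,ds=L(n+1)$ for $n\ge0$. With $\varepsilon=1/(8C)$, define
$$\ell(x)=1+\varepsilon\sum_{j\ge0}\eta(2^{-j}x),\qquad\lambda(x)=\frac{\ell(x)}x,\qquad0<x<1.$$
Then $|\ell(x)-1|\le x/4$ and $\ell(s)-\ell(s/2)=\varepsilon\eta(s)$.

Let $\Psi$ be uniform on $\{1/2,1\}$. Given $\Psi=a$, let $\Pi$ be Poisson with intensity $a\lambda(as)\,ds$. The Poisson mean in (6) is $\phi_n(a)=\int_0^1(1-s)^n\ell(as)\,ds$, and
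$$\phi_n(1)-\phi_n(1/2)=\varepsilon L(n+1),\qquad n\ge0.\tag{18}$$
For $n\in S$ the two means agree, which proves the first assertion.

For $n\notin S$ they differ, so $D_n$ is a strictly monotone function of the posterior odds of $\Psi=1$. By (6), each feature of frequency $j$ multiplies these odds by $g_{n,j}(1)/g_{n,j}(1/2)$. For $n=1$ this factor is $\phi_0(1)/\phi_0(1/2)\ne1$, so $D_1$ is not constant.

Let $n\ge2$, $n\notin S$, and suppose that $D_n$ is the same for all samples with $K_n=1$. Then the factor does not depend on $j$. Both $s$ and $s(1-s)$ are linear combinations of the functions $s^j(1-s)^{n-j}$, $1\le j\le n$. Hence $\phi_0(1)/\phi_0(1/2)=\phi_1(1)/\phi_1(1/2)$. By (18), this means $L(1)/\phi_0(1/2)=L(2)/\phi_1(1/2)$. But $7/8\le\ell(s/2)\le9/8$, so
$$\frac{L(2)}{\phi_1(1/2)}\le\frac{B(1)}{27}\cdot\frac{16}7<\frac{B(1)}9\le\frac{L(1)}{\phi_0(1/2)},$$
a contradiction. $\square$

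The two theorems describe completely the sets of sample sizes on which a postulate can hold.

**Corollary 4.1.** *A set $S\subseteq\mathbb N$ equals $\{n:D_n\text{ is constant}\}$ for some prior if and only if $S=\mathbb N$ or $S$ is thin. It equals $\{n:D_n\text{ is a function of }K_n\}$ for some prior if and only if $S=\mathbb N$, or $S$ is thin and contains $1$. Both statements remain true with the predictive law of $Y_{n+1}$ in place of $D_n$.*

*Proof.* By Theorem 4.1, a postulate that holds on a thick set holds on $\mathbb N$. The second postulate always holds at $n=1$, where $K_1$ determines the frequencies. Poisson priors realize $S=\mathbb N$, and Theorem 4.2 realizes the remaining sets. $\square$

**Remark 4.1.** The prior in Theorem 4.2 is an SP except that its scale takes two values. So the assumption that $\Psi$ has a density cannot simply be removed from Theorem 3.1.

Finally, consider the *extended* models of Beraha et al. (2025). The labels are now almost surely distinct, but the joint law of the pairs $(w_i,p_i)$ is otherwise arbitrary. Let $Z'_{n+1}$ be the counting measure of the new features in $Z_{n+1}$. We continue to exclude weights equal to one. Features with such weights appear in $Z_1$ and are never new afterwards.

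**Theorem 4.3.** *Consider an extended model and a thick set $S$. Suppose that, for every $n\in S$ and every Borel set $A\subseteq\mathbb W$, the probabilities*
$$\mathbb P(Y_{n+1}=0\mid\mathbf Z_n)\qquad\text{and}\qquad\mathbb P(Y_{n+1}=Z'_{n+1}(A)=1\mid\mathbf Z_n)$$
*are almost surely functions of $K_n$. Then $\sum_i\delta_{(w_i,p_i)}$ is a mixed Poisson or mixed binomial process on $\mathbb W\times(0,1)$. If in addition the first probability is almost surely constant for each $n\in S$, it is a Poisson process.*

*Proof.* Define $J_{z,k}$ on $(\mathbb W\times(0,1))^k$ by (1), letting $H$ depend on the labels too. Take $H=v(w_1,\dots,w_k)P(\mathbf s)$, where $v$ is bounded and measurable and $P$ is a polynomial divisible by $e_k$.

In the proof of Lemma 2.1, weight each tuple counted by $\xi$ with $v(w_{i_1},\dots,w_{i_k})$. The result is a bounded function of $\mathbf Z_n$ that vanishes unless $K_n=k$. The hypothesis and linearity therefore give, for all large $n\in S$,
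$$J_{n+1,k}(H)=c_{n,k}J_{n,k}(H),\qquad J_{n+1,k+1}(H\otimes1_A\omega_n)=c_{n,k}(A)J_{n,k}(H),$$
with constants that do not depend on $H$.

By the first identity and (U), $J_{z+1,k}(H)V_k(z)=J_{z,k}(H)V_k(z+1)$ for all $z\ge1$. As in Step 2, this yields (14). When $\mathbb P(N\ge k+1)>0$, the second identity then gives
$$\rho_{k+1}(H\otimes1_A\omega_z)=\rho_k(H)\,\rho_{k+1}(e_k\otimes1_A\omega_z)$$
for all large $z\in S$. By (U) this holds for all $z\ge0$. Uniqueness of moments and symmetry give (16) as in Step 3, with $\rho$ now a measure on $\mathbb W\times(0,1)$.

Equations (2) and (15) hold with labels, so Step 4 applies unchanged. Under the additional hypothesis, $V_1(z+1)V_0(z)-V_1(z)V_0(z+1)$ vanishes on $S$, and hence identically. Step 5 then applies as well. $\square$

## 5 Discussion and conclusions

The number of sample sizes that a "sufficientness" postulate needs depends on the class of priors in which it is posed. Among SP priors one sample size is enough, and the postulate can be stated entirely in terms of observables. Among all features-sampling priors, a set $S$ is enough exactly when $\sum_{n\in S}1/n=\infty$. In that case it suffices to constrain the discovery probability, as in the species-sampling theory.

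Theorem 4.1 also gives information on the priors outside these classes. If a prior is neither mixed Poisson nor mixed binomial, then two fixed frequency vectors of equal length have different discovery probabilities for all $n$ outside a thin set.

We leave two questions open. The first is whether, for SPs, conditions (a) and (b) of Theorem 3.1 remain equivalent for every statistic of the form $\sum_lt(m_l)$. The second is to classify all priors whose predictions depend only on $(n,K_n,T_n)$ for every $n$. By Corollary 3.1, SPs give nothing beyond the power laws. Other examples do exist, such as finitely many features that share one random weight.
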